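# State Machine Replication without Validators under Existential Honesty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avarikioti, Sofikitis and Stefo showed that one honest full node of unknown identity keeps clients safe when no validator is honest. Their liveness guarantee needs rational validators and an adversary with a small budget, and it covers only transactions with high fees. We show that such a full node can support a ledger with no validators at all, and with no stake, work or other defence against Sybil identities.

We assume a synchronous network without bandwidth limits, ideal signatures and hashes, and a public random beacon. A client is *fresh* if it has been briefly online in every $S$ rounds since the start. With up to $m$ identities in the system, our protocol is always safe. With probability $1-\varepsilon$ over the entire infinite execution, every fresh client confirms every transaction within $O(S\log m\log\log m/\varepsilon)$ rounds. Earlier protocols that rely on a single honest node for liveness have worst-case latency at least linear in $m$. An ideal verifiable delay function can replace the beacon, if the honest node runs evaluations in parallel and is slower than the adversary by at most a known constant factor. Finally, for $m^{-1/10}\le\varepsilon\le 1/16$ and an adversary that sees the confirmed ledgers, we prove that this latency is optimal up to a constant factor.

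## 1 Introduction

A state machine replication (SMR) protocol gives its clients one growing log of transactions. In an open network identities are free, so protocols tie influence to a scarce resource, such as stake or work, and make an assumption about those who hold it. Usually they assume that most of the resource is in honest hands.

Avarikioti, Sofikitis and Stefo [1] moved the honesty assumption away from the validators. Under their *existential honesty*, some full node is honest and always online, but it holds no stake and nobody can tell it from the adversary's full nodes. This keeps clients safe whatever the validators do. Progress still depends on the validators. More than two thirds of them must be rational, and the adversary's budget must be below the stake of one validator. Even then, transactions with low fees can be excluded forever, and stalls have no bound. We ask whether this dependence is needed: can one anonymous honest full node support a safe and live ledger when nothing is assumed about the validators, and at what latency?

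### 1.1 Related Work

**Clients under an adversarial majority.** The freezing gadget [2], on which [1] builds, keeps clients safe against any number of corrupt validators. Its recovery procedure needs an honest majority. Sridhar et al. [3] characterize the achievable resiliences for several kinds of client. With always-on clients that relay messages, one honest validator suffices. If every validator may be corrupt, no protocol is both safe and live with overwhelming probability [3, Theorem 11].

**One honest party among many.** Dolev–Strong broadcast [4] and its version for clients [5] tolerate $n-1$ corruptions among $n$ parties in $\Theta(n)$ rounds. Randomized protocols are much faster when a constant fraction of the parties is honest [6,7], but not when only one is. Garay et al. [8] show that with negligible error the linear cost cannot be avoided.

**Agreement without scarce resources.** Byzantine agreement is unsolvable in the fully permissionless setting without resource restrictions [9, Proposition 3.1]. That problem demands that unanimous honest inputs prevail, which a ledger does not. The closest positive result is due to Choi et al. [10]. They solve broadcast among unknown participants with any number of corruptions and no resource assumption, in a number of rounds that grows linearly with the number of participants.

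**Random thresholds and partitions.** Comparing nearly equal local values with a common random threshold gives an error inversely proportional to the number of rounds, as Varghese and Lynch showed for coordinated attack [11]. Fitzi et al. use a related idea for Byzantine agreement [12]. We apply it through random partitions of metric spaces. Our election is the partition of Calinescu, Karloff and Rabani [13], analyzed by ratios of ball sizes as in [14,15]. Our cuts use Bartal's truncated exponential radii [16] and Seymour's choice of scale [17]. Partitions of changing graphs are studied in [18]. In those works the algorithm knows the metric, whereas our parties have different and partly fabricated information about it.

### 1.2 Our Work

With one honest node, known protocols pay a round for every identity that the adversary may create. We show that accepting a failure probability $\varepsilon$, once for the whole execution, makes the dependence on the number $m$ of identities almost logarithmic. One can then set $m=2^\kappa$ and obtain latency $O(S\kappa\log\kappa/\varepsilon)$, so identities no longer need to be rationed.

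**Assumptions.** We keep the synchronous network, the unlimited relaying and the honest full node of [1], and drop every assumption on validators, stake, fees and budgets. We treat signatures and hashes as ideal and use a public random beacon. Liveness is for fresh clients, which have come online in every $S$ rounds since the start. A bound on sleep also appears in [1] for changing committees. The static construction of [1] needs none, and it confirms much faster than ours when the validators cooperate.

**Contributions.** Under these assumptions we prove the following.

- *SMR without validators.* Our protocol is always safe (Theorem 1). With probability $1-\varepsilon$ it is live forever, for all transactions, with latency $O(S\log m\log\log m/\varepsilon)$ (Theorem 2). The error does not accumulate over time, because the adversary can put the protocol at risk only by giving up a proportional share of its remaining identities, in expectation.
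- *No trusted randomness.* An ideal verifiable delay function replaces the beacon, provided the honest node can run evaluations in parallel. The latency grows in proportion to the adversary's advantage in sequential speed (Theorem 3).
- *A matching lower bound.* For $m^{-1/10}\le\varepsilon\le1/16$, an adversary that sees the confirmed ledgers forces latency $\Omega(S\log m\log\log m/\varepsilon)$ on every protocol (Theorem 4). This holds even if all parties are registered and the protocol may lose safety when it fails.

**Organization.** Section 2 describes the model, Section 3 the protocol and Section 4 its guarantees. Section 5 removes the beacon, Section 6 gives the lower bound and Section 7 discusses limitations. The appendices contain the proofs.

## 2 Model

### 2.1 System Model

**Full nodes and clients.** One full node $F$ is honest and awake from round $0$. It can exchange messages with every honest client, and no party knows which full node it is. Clients submit transactions and output ledgers. They may sleep, and they do not communicate with each other directly. If the system has validators, they all belong to the adversary.

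**Time and network.** Parties share a clock that counts rounds. A message sent at round $r$ arrives by round $r+\Delta$ if its receiver is awake throughout $[r,r+\Delta]$. Otherwise it may be lost. A party can send and process any finite number of messages in a round.

**Definition 1 (Freshness).** Fix $S\ge2\Delta$. A client is *fresh through round $r$* if every interval $[r_0,r_0+S]\subseteq[0,r]$ contains an interval $[r_1,r_1+2\Delta]$ during which it is awake. It is *fresh* if this holds for all $r$.

An always-on client is fresh with $S=2\Delta$.

**Assumptions.** Each party generates its own signing key, and keys are not registered. We write $k_F$ for the key of $F$. Signatures and hashes are ideal. In particular, a party other than the signer can produce a signed message, or a message that embeds it, only after a chain of messages has brought it from the signer. Transactions are signed when they are submitted.

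A *beacon* publishes coins at fixed rounds. A coin is an unbounded uniformly random string, independent of all earlier rounds. An awake party can read every coin published so far. The beacon takes no input.

**Adversarial model.** Before the execution, the adversary corrupts any set of parties other than $F$. It is rushing, controls delivery and sleep, decides when transactions are submitted, and sees the ledgers that honest clients output. Each key it uses counts as a separate party. We write $m\ge2$ for a known upper bound on the number of parties, and set
$$J=1+\lfloor\log_2\log_2 m\rfloor .$$

### 2.2 Ledger Properties

A ledger is a sequence of transactions. Invalid transactions are skipped when it is executed. A sleeping client keeps its last ledger.

**Definition 2 (Safety and liveness).** An execution is *safe* if, of any two ledgers output by honest clients at any rounds, one is a prefix of the other. It is *live with latency $\tau$* if every transaction that an honest client submits at a round $r$ is in the ledger of every fresh honest client at round $r+\tau$.

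**Definition 3 (Security).** A protocol is *$(\tau,\varepsilon)$-secure* if, for every adversary, the infinite execution is safe and live with latency $\tau$ with probability at least $1-\varepsilon$.

## 3 Construction

Full nodes periodically sign a record of when they received each message. Clients use the beacon to elect one record that resembles their own, and append its transactions. They also maintain a shrinking *committee* of keys that can be elected. Initially it contains all possible keys.

**Views.** *Step $t$* consists of the rounds $[tS,(t+1)S)$. A *$t$-view* is a function $x$ from messages to $\{0,\dots,t\}$ that equals $t$ on all but finitely many messages. It *contains* $M$ if $x(M)<t$. The view $V_p^t$ of a party $p$ maps $M$ to the step in which $p$ first held $M$, or to $t$ if $p$ did not hold $M$ before step $t$. We write $x\wedge t'$ for the pointwise minimum of $x$ and $t'$, and use the metric
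$$d(x,x')=\max_M|x(M)-x'(M)|.$$

Fix an integer $L\ge8$ and let $T_e=7Le$. *Epoch $e\ge0$* consists of the steps $[T_e,T_{e+1})$. An *epoch-$e$ report* $R$ of a key $k$ is a pair $(e,y_R)$ signed by $k$, where $y_R$ is a $T_e$-view. A report lists messages by their hashes and counts as received only once those messages are held. Its size is therefore polynomial in the traffic so far.

**Full nodes.** A full node stores and immediately multicasts every new message, and answers a request with its store. At the first round of epoch $e$, full node $p$ signs the report $(e,V_p^{T_e})$ and treats it as a new message.

**Scores.** Let $x$ be a $T_{e+1}$-view. The *deviation* of an epoch-$e$ report measures how late or inaccurate it is:
$$\mathrm{dev}(R,x)=\max\{x(R)-T_e,\ d(x\wedge T_e,\,y_R)\}.$$
The *score* of a key also penalizes an early second report:
$$s_e(k,x)=\max\Big\{\min\big(7L,\ \min_R\mathrm{dev}(R,x)\big),\ \ \max_{R\ne R'}\big(T_{e+1}-\max(x(R),x(R'))\big)\Big\}.$$
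Here $R$ and $R'$ range over all possible epoch-$e$ reports of $k$. A report not contained in $x$ has deviation at least $7L$ and contributes $0$ to the second term, so the score is computable from $x$. If $s_e(k,x)\le3L+2$, then exactly one epoch-$e$ report of $k$ has $x(R)\le T_e+3L+3$ (Lemma 5). We call it $R_e(k,x)$.

**Coins.** Coin $e\ge1$ is published at the first round of epoch $e+1$. Independent parts of it give a uniform threshold $\theta\in\{2L+1,\dots,3L\}$, a uniformly random order $\pi$ on keys, and the randomness of each cut below.

**Cuts.** For $w>0$ and $0<\mu\le1/2$, let $\mathrm{TE}(w,\mu)$ be the distribution on $[0,w]$ with density
$$\frac{\lambda\exp(-\lambda y)}{1-\mu^2},\qquad\lambda=\frac{2\ln(1/\mu)}{w}.$$
The procedure $\mathtt{cut}(X)$ takes a set $X$ of at most $m$ keys with views $x_k$, two of which are at distance more than $L$. Let $\mu_z(r)$ be the fraction of keys $k\in X$ with $d(x_k,x_z)\le r$, and let $w=L/(2J)$.

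1. Take the lexicographically first $z\in X$ with $\mu_z(L/2)\le1/2$. Put $g(r)=\ln(1/\mu_z(r))$.
2. Take the least $j\in\{0,\dots,J-1\}$ with $g((j+1)w)\ge g(jw)/2$.
3. Return $z$ and the radius $\rho=jw+Y$, where $Y\sim\mathrm{TE}(w,\mu_z(jw))$.

The key $z$ exists because two of the balls of radius $L/2$ are disjoint. The index $j$ exists because otherwise $\ln2\le g(L/2)<2^{-J}\ln m<\ln 2$. The ball of radius $\rho$ around $x_z$ contains $z$ and at most half of $X$, so both sides of the cut are nonempty.

**Clients.** A client stores every new message, including its own transactions, and immediately sends it to the full nodes. It sends a request whenever it wakes, and it keeps its state while asleep. For $e=1,2,\dots$ in order, it runs Algorithm 1 at its first awake round from $T_{e+1}S$ on. A client that *freezes* never runs the algorithm again.

> **Algorithm 1.** Epoch $e$ at a client $c$ with committee $C$.
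>
> *Election*
> 1. If $c$ is not fresh through round $T_{e+1}S$, freeze. Let $x=V_c^{T_{e+1}}$.
> 2. Let $k$ be the first key of $C$, in the order $\pi$, with $s_e(k,x)\le\theta+1$.
> 3. If there is none, or if $s_e(k,x)>\theta-1$, freeze.
> 4. Let $y$ be the view in $R_e(k,x)$. Append the transactions that $y$ contains and the ledger lacks, in lexicographic order.
>
> *Purge, if $e\ge2$*
>
> 5. Let $X$ be the set of keys $k\in C$ such that $y$ contains exactly one epoch-$(e-1)$ report of $k$, and the view $x_k$ in that report satisfies $s_{e-2}(k,x_k)=0$.
> 6. While two keys of $X$ have views at distance more than $L$:
>    - Let $(z,\rho)=\mathtt{cut}(X)$ and $\delta=d(V_c^{T_{e-1}},x_z)$.
>    - If $|\delta-\rho|\le1$, freeze.
>    - If $\delta\le\rho$, keep in $X$ the keys with $d(x_k,x_z)\le\rho$. Otherwise keep the others.
> 7. Set $C=X$.

**Intuition.** The view of a fresh client is within distance $1$ of the view of $F$. Each choice compares a number computed from that view with a random threshold. A client therefore chooses as $F$ would, unless the comparison is narrow, in which case it freezes.

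The difficulty is that there are infinitely many comparisons. An election is at risk only from keys with scores near $[2L,3L]$, so these keys must be removed. The elected view cannot identify them, since it is itself accurate only to within $3L$. The purge uses the views signed by the keys themselves, one of which is exactly the view of $F$. A key with a high score either admits a positive score and is dropped in line 5, or reports a view far from that of $F$ and is cut off in line 6. Cuts carry their own risk, and the radius is chosen so that this risk is proportional to the expected decrease of $\ln|X|$. All risk is thus charged to a quantity that starts at most at $\ln m$ and never becomes negative.

## 4 Analysis

The proofs are in Appendix A. They compare each client with the *reference run*, which is Algorithm 1 applied to the views of $F$ with no margins. The reference run elects the first key of score at most $\theta$ and never freezes. We write $C_e$ for its committee at the start of its epoch-$e$ election, $R_e$ for the report it elects and $y_e$ for the view in that report.

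### 4.1 Safety

**Lemma 1 (Reference run).** For all coins and all $e\ge1$, the reference run is well defined, and:

1. $k_F\in C_e$;
2. $d(y_e,V_F^{T_e})\le3L$;
3. every $k\in C_{e+3}$ satisfies $s_e(k,V_F^{T_{e+1}})\le L$.

**Theorem 1 (Safety).** In the model of Section 2, every execution of the construction is safe, for all coins and whether or not the clients are fresh.

Until it freezes, an honest client makes the choices of the reference run, so its ledger is a prefix of the reference ledger.

### 4.2 Liveness

An election of the reference run is *close* if the first committee key of score at most $\theta+2$ has score more than $\theta-2$. A cut of the reference run is *close* if $|\delta-\rho|\le2$. A fresh client can freeze only if one of these events occurs. Let $n_e(a)$ be the number of keys $k\in C_e$ with $s_e(k,V_F^{T_{e+1}})\le a$.

**Lemma 2 (Cost of an election).** Given $V_F^{T_{e+1}}$ and the earlier coins, the election of epoch $e$ is close with probability at most
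$$\frac4L\ln\frac{n_e(3L+2)}{n_e(L)}.$$

**Lemma 3 (Cost of a cut).** Let $L\ge32J\ln m$. Consider a cut of the reference run in epoch $e$, which replaces $X$ by $X'$. Given $V_F^{T_{e+1}}$ and the randomness used before this cut, it is close with probability at most
$$\frac{96J}{L}\,\mathbb E\Big[\ln\frac{|X|}{|X'|}\Big].$$

By Lemma 1, both bounds telescope over the execution.

**Theorem 2 (Liveness).** In the model of Section 2, with probability at least $1-108J\ln m/L$, no fresh honest client ever freezes and the execution is live with latency $18LS$. Hence, for every $\varepsilon\in(0,1)$, the choice $L=\lceil108J\ln m/\varepsilon\rceil$ is $(\tau,\varepsilon)$-secure with
$$\tau=O\!\left(\frac{S\log m\log\log m}{\varepsilon}\right).$$

*Remark 1.* The proof uses $m$ only to bound the number of committee keys that sign reports. Suppose there are $n\ge2$ registered validators, one of which is honest and serves as $F$. Starting from their keys as the committee gives Theorem 2 with $n$ in place of $m$. For always-on clients the latency is $O(\Delta\log n\log\log n/\varepsilon)$, compared with $\Theta(\Delta n)$ for the error-free protocols based on [4].

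## 5 Removing the Beacon

A verifiable delay function (VDF) [19] turns an input with one honest contribution into public randomness, an idea due to Lenstra and Wesolowski [20]. That method presupposes agreement on the input. We obtain the agreed input from the ledger itself: every elected report embeds a recent report of $F$, which nobody could predict.

### 5.1 Setting and Construction

**The delay function.** We model the VDF as a random function $\Phi$ and fix a known $\alpha\ge1$. No query is answered in fewer than $21LS$ rounds. The queries of $F$ are answered within $21\alpha LS$ rounds. Parties may run any number of queries in parallel. An answer carries a proof that anyone can check at once, and nothing about a value is learned before some query for it is answered.

**Changes to the protocol.** A full node queries $\Phi$ on every report as soon as it holds it, and treats the answer as a new message. Each value $\Phi(R)$ is split into two independent parts: a coin, and a threshold $\theta(R)=2L+Y$ with $Y\sim\mathrm{TE}(L,1/m)$.

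For $e\ge2$, coin $e$ is the coin of the report elected in epoch $e-1$. Epoch 1 has no coin. Its election orders the keys lexicographically and gives each key $k$ of score at most $3L+2$ its own threshold $\theta_k=\theta(R_1(k,x))$. Keys of higher score are skipped. A client delays an epoch until it holds the answers it needs. In epoch 1 these are the answers for keys of score at most $3L+1$.

### 5.2 Analysis

**Theorem 3 (Security without a beacon).** In the model of Section 2 with the VDF in place of the beacon, every execution of the modified construction is safe. With probability at least $1-140J\ln m/L$, the execution is live with latency $35\alpha LS$.

The proof is in Appendix B. The adversary learns no coin earlier than the beacon would have published it. Honest parties learn the coins late, which only delays their output, since the making of reports does not wait for elections.

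## 6 Necessity of the Latency

Chain arguments [8,3] let many parties run the protocol on a sparse network and choose the honest parties among them. We use the same principle, on a network that the adversary keeps thinning in response to the confirmed ledgers.

**The segment attack.** Fix integers $N$ and $\ell$ and a protocol with claimed latency $\tau$. Take full nodes $1,\dots,N$, a client $c_i$ for each node $i$, and a client $c_{ij}$ for each pair $i<j$. The *home* of $c_i$ is $i$. The home of $c_{ij}$ is $i$ or $j$, by an independent fair coin. The adversary picks a uniform node $i^*$ to be $F$, and corrupts everyone except $i^*$ and the clients with home $i^*$. Corrupt full nodes and clients run the protocol, subject to the delivery rule below. Validators, if any, stay silent.

The adversary maintains disjoint intervals of nodes, called *segments*. At first there is one segment, $\{1,\dots,N\}$. In a segment of $n$ nodes with positions $1,\dots,n$, positions $x<y$ are *adjacent* if
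$$y-x\le f(x,n):=\Big\lceil\frac x\ell\Big(1+\ln\frac nx\Big)\Big\rceil .$$
No other nodes are adjacent. Every client is *linked* to its home, and $c_{ij}$ is linked to both $i$ and $j$ while they are adjacent. A message sent over a link is delivered exactly $\Delta$ rounds later if its receiver is then awake. All other messages are discarded. Full nodes are always awake. Clients are awake exactly during the intervals $[aP,aP+2\Delta]$ for integers $a\ge0$, where $P=\max(S-2\Delta,2\Delta)$.

A segment is *long* if it has at least $\sqrt N$ nodes. While a long segment exists, the adversary runs the following *phase*.

1. At the next multiple $r_0$ of $P$, every $c_i$ submits a new transaction.
2. At round $r_0+\tau$ the adversary reads all ledgers. The *label* of a client is the first transaction of this phase in its ledger, or $\bot$ if there is none. Node $i$ is *suspect* if some client linked to it, called a *witness*, has label $\bot$ or a label different from that of $c_i$.
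3. From each long segment it removes a *window* of suspect nodes. If position $1$ is suspect, it sets $x=0$ and the window is $\{1\}$. Otherwise $x$ is the largest position reachable from position $1$ along nodes that are not suspect, and the window is $\{x+1,\dots,\min(n,x+f(x,n))\}$. The parts before and after the window become new segments.

**Theorem 4 (Necessity of the latency).** There are constants $\gamma>0$ and $m_0$ such that, for all $m\ge m_0$, $S\ge2\Delta$ and $m^{-1/10}\le\varepsilon\le1/16$, every $(\tau,\varepsilon)$-secure protocol in the model of Section 2 has
$$\tau\ \ge\ \gamma\,\frac{S\ln m\,\ln\ln m}{\varepsilon}.$$
This holds even if the protocol uses the beacon, the VDF and a public-key infrastructure that lists all parties.

The proof is in Appendix C. The ends of a long segment are $\Omega(\ell\log\log N)$ hops apart, so a fast protocol cannot give them the same label, and a window exists. The function $f$ makes every choice of window equally costly relative to how much it shortens the segments. As a result, a fraction $\Omega(\log N/\ell)$ of the nodes is removed. If $i^*$ is among them, its witness is honest with probability at least $1/2$.

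By Lemma 2, agreeing on the first batch of transactions takes only $O(S\log m/\varepsilon)$ rounds. The factor $\log\log m$ is thus the price of running indefinitely.

## 7 Discussion

*Freshness and error.* A client that joins late or oversleeps stays safe but makes no progress. Theorem 4 shows that some bound on sleep is unavoidable, since the latency must grow linearly with $S$. Applied with $\varepsilon=m^{-1/10}$, it also shows that any smaller error requires latency polynomial in $m$.

*Cost.* As in [1], honest parties relay everything they receive. The latency is almost logarithmic in the number of identities, but the work of honest parties grows with the adversary's traffic, and in Section 5 so does the number of parallel evaluations. We do not address flooding, and we have not optimized the constants.

*Changing the honest node.* The committee never admits a new key, so the same full node must remain honest and online. We leave open the optimal latency when this role passes from one node to another.

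## A Proofs of Section 4

The first lemma adapts the delivery lemma of [1] to arrival times.

**Lemma 4 (Delivery).** Let $c$ be an honest client. If $F$ holds a message at round $r$ and $c$ is fresh through round $r+S$, then $c$ holds the message by round $r+S$. If $c$ is fresh through round $tS$, then $d(V_c^t,V_F^t)\le1$.

*Proof.* We may assume that $F$ first holds the message at round $r$. The client is awake during some $[r_1,r_1+2\Delta]\subseteq[r,r+S]$. Let $r_w\le r_1$ be the start of the period of wakefulness that contains this interval. If $r_w\le r$, the relay of $F$ reaches $c$ by round $r+\Delta$. Otherwise $c$ sends a request at round $r_w>r$. The answer carries the message and arrives by round $r_w+2\Delta\le r+S$.

For the second claim, fix a message $M$. Whatever $c$ holds reaches $F$ within $\Delta\le S$ rounds, so $V_F^t(M)\le V_c^t(M)+1$. The inequality $V_c^t(M)\le V_F^t(M)+1$ is trivial if $V_F^t(M)\ge t-1$, and follows from the first claim otherwise. ∎

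**Lemma 5 (Scores).** Let $x$ and $x'$ be $T_{e+1}$-views.

1. $|s_e(k,x)-s_e(k,x')|\le d(x,x')$.
2. If $s_e(k,x)\le3L+2$, then exactly one epoch-$e$ report $R$ of $k$ has $x(R)\le T_e+3L+3$, and $\mathrm{dev}(R,x)\le s_e(k,x)$. If also $s_e(k,x')\le3L+2$ and $d(x,x')\le1$, then $R_e(k,x)=R_e(k,x')$.
3. $s_e(k_F,V_F^{T_{e+1}})=0$.

*Proof.* Item 1. The maps $x\mapsto x(R)$ and $x\mapsto d(x\wedge T_e,y_R)$ are 1-Lipschitz. Minima and maxima over fixed index sets preserve this property.

Item 2. Since $s_e(k,x)<7L$, some report $R$ has $\mathrm{dev}(R,x)\le s_e(k,x)$, and so $x(R)\le T_e+3L+2$. A second report with $x(R')\le T_e+3L+3$ would make the score at least $4L-3>3L+2$. Finally, $x'(R)\le T_e+3L+3$, so uniqueness for $x'$ gives $R_e(k,x')=R$.

Item 3. The report of $F$ is held by $F$ from step $T_e$ and carries the view $V_F^{T_{e+1}}\wedge T_e$, so its deviation is $0$. No other epoch-$e$ report of $k_F$ is ever signed, so the second term of the score is $0$. ∎

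*Proof of Lemma 1.* We have $k_F\in C_1=C_2$. Suppose $k_F\in C_e$. This key has score $0$, so the election has a winner. The winner has score at most $\theta\le3L$, and item 2 of Lemma 5 gives $d(y_e,V_F^{T_e})\le3L$.

Let $e\ge2$, and let $R$ be the epoch-$(e-1)$ report of $F$. Then $y_e(R)\le T_{e-1}+3L<T_e$, so $y_e$ contains $R$. It contains no other report of $k_F$ for that epoch. By item 3 of Lemma 5, line 5 puts $k_F$ in $X$, with $x_{k_F}=V_F^{T_{e-1}}$. In every cut the reference run has $\delta=d(x_{k_F},x_z)$, so it keeps the side that contains $k_F$. Each cut shrinks $X$, so the loop ends, and $k_F\in C_{e+1}$. Items 1 and 2 follow by induction.

The committee $C_{e+3}$ is the result of the purge of epoch $e+2$. Each of its keys $k$ has $s_e(k,x_k)=0$ by line 5. Since the loop has ended and $k_F$ has survived, $d(x_k,V_F^{T_{e+1}})\le L$. Item 1 of Lemma 5 now gives item 3. ∎

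**Lemma 6 (Tracking).** Until it freezes, an honest client elects the same reports and keeps the same keys as the reference run. If no election or cut is close, then no fresh honest client freezes.

*Proof.* We use induction over elections and cuts. A client that passes line 1 has scores and distances $\delta$ within $1$ of the reference values, by Lemmas 4 and 5.

Suppose the client elects $k$ without freezing. Its score for $k$ is at most $\theta-1$, and its scores for all earlier committee keys exceed $\theta+1$. The reference score of $k$ is then at most $\theta$, and those of the earlier keys exceed $\theta$. So the reference run elects $k$ too, and item 2 of Lemma 5 shows that the reports coincide. Lines 4 and 5 then give the same ledger and the same set $X$. Given the same $X$, the procedure $\mathtt{cut}$ returns the same $(z,\rho)$. If the client does not freeze, its $\delta$ is more than $1$ away from $\rho$, so the reference value lies on the same side.

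Now let the client be fresh. If an election is not close, the first committee key of reference score at most $\theta+2$ has reference score at most $\theta-2$. The client skips all earlier keys and gives this key a score of at most $\theta-1$, so it passes line 3. If a cut is not close, the client has $|\delta-\rho|>1$. ∎

*Proof of Theorem 1.* The reference ledger only grows. By Lemma 6, every ledger of an honest client is a prefix of it. ∎

*Proof of Lemma 2.* The conditioning fixes $C_e$ and all reference scores, while $\theta$ and $\pi$ remain uniform and independent. Write $n=n_e$. We have $n(0)\ge1$ because $k_F\in C_e$. Given $\theta$, the first key of score at most $\theta+2$ is uniform among $n(\theta+2)$ keys. The election is therefore close with probability
$$1-\frac{n(\theta-2)}{n(\theta+2)}\le\ln n(\theta+2)-\ln n(\theta-2).$$
Summing over the $L$ values of $\theta$ leaves
$$\sum_{a=3L-1}^{3L+2}\ln n(a)-\sum_{a=2L-1}^{2L+2}\ln n(a)\le4\ln\frac{n(3L+2)}{n(L)}.$$
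Dividing by $L$ gives the claim. ∎

**Lemma 7 (Truncated exponential).** Let $Y\sim\mathrm{TE}(w,\mu)$ with $\lambda\le1/8$. For every real $s$,
$$\Pr[|Y-s|\le2]\le8\lambda\Big(\Pr[Y\ge s]+\tfrac43\mu^2\Big).$$

*Proof.* Let $p$ be the left side. At $y\in[0,w]$ the density equals $\lambda\big(\Pr[Y\ge y]+\mu^2/(1-\mu^2)\big)$, and $\mu^2/(1-\mu^2)\le\frac43\mu^2$. For $y\ge s-2$ we have $\Pr[Y\ge y]\le p+\Pr[Y\ge s]$. Integrating over $[s-2,s+2]\cap[0,w]$ gives
$$p\le4\lambda\big(p+\Pr[Y\ge s]+\tfrac43\mu^2\big).$$
The claim follows because $4\lambda\le1/2$. ∎

*Proof of Lemma 3.* The conditioning fixes $X$, $z$, $j$ and $\delta$. Put $\mu=\mu_z(jw)\le1/2$, $g_0=\ln(1/\mu)$ and $G=\ln(|X|/|X'|)$.

If $\rho\ge\delta$, the ball is kept, and $G=g(\rho)\ge g((j+1)w)\ge g_0/2$. If $\rho<\delta$, the ball is removed, and $G=-\ln(1-\mu_z(\rho))\ge\mu$. Since $g_0/2\ge(\ln2)/2\ge\mu/2$, we obtain
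$$g_0\Pr[\rho\ge\delta]\le2\,\mathbb E[G]\qquad\text{and}\qquad\mu/2\le\mathbb E[G].$$

The rate is $\lambda=2g_0/w\le4J\ln m/L\le1/8$, so Lemma 7 applies. Using $\mu\ln(1/\mu)\le3/8$,
$$\Pr[|\rho-\delta|\le2]\le\frac{16}{w}\Big(g_0\Pr[\rho\ge\delta]+\tfrac43g_0\mu^2\Big)\le\frac{16}{w}\Big(2\,\mathbb E[G]+\frac\mu2\Big)\le\frac{48}{w}\,\mathbb E[G].$$
Substituting $w=L/(2J)$ completes the proof. ∎

*Proof of Theorem 2.* We may assume $L>108J\ln m$, since otherwise the probability bound is trivial. Let $N_e=\min(m,|C_e|)$, so that $1\le N_e\le m$.

A key of score at most $3L+2$ has signed a report, so $n_e(3L+2)\le N_e$. Since $C_{e+3}\subseteq C_e$, item 3 of Lemma 1 gives $n_e(L)\ge N_{e+3}$. By Lemma 2, the expected number of close elections is at most
$$\frac4L\,\mathbb E\sum_{e\ge1}\ln\frac{N_e}{N_{e+3}}\le\frac{12\ln m}{L}.$$

The sets $X$ of the reference run, over all epochs, form a decreasing chain of nonempty sets of at most $m$ keys. In every execution, the sum of $\ln(|X|/|X'|)$ over all cuts is therefore at most $\ln m$. By Lemma 3, the expected number of close cuts is at most $96J\ln m/L$. All summands are nonnegative, which justifies exchanging sums and expectations. Hence, with probability at least $1-108J\ln m/L$, nothing is ever close. In that case every fresh honest client follows the reference run forever, by Lemma 6.

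Let an honest client submit $\mathsf{tx}$ at round $r$. Then $F$ first holds it in a step $t\le r/S+1$. Let $e$ be least with $T_e>t+3L$, so that $T_e\le t+10L$. By item 2 of Lemma 1, $y_e(\mathsf{tx})\le t+3L<T_e$. Thus $\mathsf{tx}$ is in the reference ledger after epoch $e$. A fresh client runs that epoch by round
$$(T_{e+1}+1)S\le r+(17L+2)S\le r+18LS.\qquad∎$$

## B Proof of Section 5

*Proof of Theorem 3.* We define the reference run and close elections as before, with $\theta_k$ in place of $\theta$ in epoch 1.

**Safety.** Lemma 1 uses only that thresholds lie in $[2L,3L]$. In epoch 1, the proof of Lemma 6 needs the client and the reference run to assign the same threshold to any key that either of them might accept. Such a key has score at most $3L+1$ in one of the two views, and hence at most $3L+2$ in both. By item 2 of Lemma 5 it has the same report in both, and so the same threshold. In later epochs the client has elected the same previous report, so it uses the same coin. Thus Lemma 6 and Theorem 1 hold.

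**Unpredictability.** Let $\mathcal H_t$ be the history before step $t$, including all answers of $\Phi$ given by then. Given $\mathcal H_t$, the values of $\Phi$ for which no query has been answered are independent and uniform.

Let $e\ge1$, and let $R$ be an epoch-$e$ report with $\mathrm{dev}(R,V_F^{T_{e+1}})\le3L+2$. Since $T_{e-1}+3L+2<T_e$, its view contains the epoch-$(e-1)$ report of $F$. Nobody can form $R$ before step $T_{e-1}$, so no query for $R$ is answered before step $T_{e-1}+21L=T_{e+2}$.

It follows that, given $\mathcal H_{T_2}$, the thresholds of the reference run in epoch 1 are independent and have the stated distribution. Now let $e\ge2$. The reference run through epoch $e-1$, and in particular $R_{e-1}$, is determined by $\mathcal H_{T_{e+1}}$, those thresholds, and the coins of $R_1,\dots,R_{e-2}$. Exposing these in order never exposes the coin of $R_{e-1}$, since no query for $R_{e-1}$ is answered before step $T_{e+1}$. So coin $e$ is uniform given $V_F^{T_{e+1}}$ and all randomness used earlier. This is the only property of the beacon used in Lemmas 2 and 3. As in Theorem 2, the expected number of close elections and cuts in epochs $e\ge2$ is at most $108J\ln m/L$, where we may assume $L>140J\ln m$.

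**The first election.** Condition on $\mathcal H_{T_2}$. At most $m$ keys $k$ have a reference score $s_k\le3L+2$. Let $P_k$ be the probability that every earlier such key $k'$ has $\theta_{k'}<s_{k'}$. Key $k$ wins with probability $P_k\Pr[\theta_k\ge s_k]$, and these probabilities sum to at most $1$. If the election is close, then some key $k$ has $|\theta_k-s_k|\le2$ while all earlier keys have $\theta_{k'}<s_{k'}$. By Lemma 7 with $\lambda=2\ln m/L$, this has probability at most
$$\sum_kP_k\cdot8\lambda\Big(\Pr[\theta_k\ge s_k]+\frac4{3m^2}\Big)\le8\lambda\Big(1+\frac4{3m}\Big)\le\frac{32\ln m}{L}.$$
The total failure probability is thus at most $140J\ln m/L$.

**Latency.** Every report whose answer a fresh client needs in epochs $1,\dots,e$ reaches $F$ by step $T_e+3L+2$. By Lemma 4, the client holds these answers by round $(T_e+3L+4+21\alpha L)S$. This exceeds $(T_{e+1}+1)S$, so the client has run epoch $e$ by then. For a transaction submitted at round $r$, choose $e$ as in the proof of Theorem 2. The transaction is output by round $r+(13L+5+21\alpha L)S\le r+35\alpha LS$. ∎

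## C Proof of Section 6

*Proof of Theorem 4.* Let
$$N=\lfloor\sqrt m\rfloor,\qquad\ell=\Big\lceil\frac{\ln N}{8\varepsilon}\Big\rceil-1,\qquad H=\frac{8\tau}S+4.$$
For large $m$ and $\varepsilon$ in the stated range,
$$\max(4,\,1+\ln N)\le\ell\le N^{1/4}\qquad\text{and}\qquad\frac{\ln N}{16\varepsilon}\le\ell<\frac{\ln N}{8\varepsilon}.$$
It suffices to show that $2H\ge\frac\ell4\ln(1+\frac14\ln N)$. Suppose the opposite. We show that the segment attack succeeds with probability more than $\varepsilon$.

**The attack is admissible.** There are $2N+\binom N2\le m$ parties. Honest clients are always linked to $i^*$, so every message discarded for lack of a link has a corrupt sender or receiver. All clients are fresh. If $P=2\Delta$, they never sleep. Otherwise every interval $[r,r+S]$ contains a multiple of $P$ followed by $2\Delta$ further rounds. Corrupt parties use the beacon, the VDF and their keys exactly as honest parties would. Hence the joint run of all parties is independent of $i^*$.

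**Edges only disappear.** For $1\le x\le n$, the quantity $x(1+\ln(n/x))$ is nondecreasing in both $x$ and $n$. Passing to a subsegment increases neither the position of a node nor the size of its segment. So nodes that are adjacent in one phase were adjacent in all earlier phases.

**Labels are local.** Consider a chain of delivered messages within $[r_0,r_0+\tau]$, each sent after the previous one arrives. Their sending rounds are at least $\Delta$ apart. Each message is sent or received by a client, so it is sent during $[aP-\Delta,aP+2\Delta]$ for some $a$, which we can take with $r_0\le aP\le r_0+\tau$. Each such interval holds at most four messages of the chain. Since $P\ge S/2$, the chain has at most $4(\tau/P+1)\le H$ messages.

Consecutive full nodes on the chain are equal or adjacent. Therefore, if the label of $c_i$ was submitted by $c_k$, then $k$ is within $H$ hops of $i$. If $c_i$ and $c_j$ have the same label, other than $\bot$, then $i$ and $j$ are within $2H$ hops.

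**The ends of a long segment are far apart.** In a long segment of $n$ nodes, let
$$\psi(x)=\ln\Big(1+\ln\frac n{\max(x,\ell)}\Big).$$
This function is nonincreasing, with $\psi(n)=0$ and $\psi(1)\ge\ln(1+\frac14\ln N)$. Let $x<y$ be adjacent, and put $x'=\max(x,\ell)$ and $u=1+\ln(n/x')$. Since $x'u/\ell\ge1$,
$$\max(y,\ell)\le x'+f(x',n)\le x'(1+2u/\ell).$$
It follows that $1+\ln(n/\max(y,\ell))\ge u(1-2/\ell)$, and so
$$\psi(x)-\psi(y)\le-\ln(1-2/\ell)\le4/\ell.$$
Positions $1$ and $n$ are therefore at least $\frac\ell4\ln(1+\frac14\ln N)>2H$ hops apart.

**Windows exist.** If adjacent nodes $i$ and $j$ are not suspect, then $c_i$, $c_{ij}$ and $c_j$ have the same label, and it is not $\bot$. By the last two steps, no path of nodes that are not suspect joins the ends of a long segment. So $x<n$ in step 3 of the attack, and the window is nonempty. Its nodes are suspect by the choice of $x$. Each phase removes a node, so the attack ends within $N$ phases.

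**Many nodes are removed.** Let $\Psi$ be the sum of $n\ln n$ over all segments, where $n$ is the size of the segment. Initially $\Psi=N\ln N$. At the end no segment is long, so $\Psi\le\frac12N\ln N$.

Suppose a window of $b$ nodes splits a segment of $n$ nodes into parts of sizes $x$ and $n'=n-x-b$. Then $\Psi$ decreases by
$$D=x\ln\frac nx+b\ln n+n'\ln\frac n{n'},$$
where the term of an empty part is $0$. We use the inequality $v\ln(n/v)\le n-v$. If $x=0$ or $n'=0$, it gives $D\le b(1+\ln n)$. Otherwise $b=f(x,n)$, and it gives
$$D\le x\Big(1+\ln\frac nx\Big)+b(1+\ln n)\le b(\ell+1+\ln N).$$
In all cases $D\le2\ell b$. Hence every run removes at least $N\ln N/(4\ell)$ nodes. Since $i^*$ is uniform and independent of the run, it is removed with probability at least $\ln N/(4\ell)$.

**A removed honest node gives a violation.** Condition on $i^*$ and on the run through step 2 of the phase that removes $i^*$. Take the first witness for $i^*$ in a fixed order. If this client is linked only to $i^*$, then its home is $i^*$ and it is honest. Otherwise it is some $c_{ij}$ whose two nodes are adjacent. They have been adjacent in every phase so far, so its home has not influenced the run and is still uniform. In either case the witness is honest with probability at least $1/2$.

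Suppose it is honest. The client $c_{i^*}$ is honest too. If either has label $\bot$, then that client lacks the transaction of $c_{i^*}$ at round $r_0+\tau$, and liveness fails. Otherwise their labels are different transactions. Then neither ledger is a prefix of the other, and safety fails.

The attack thus succeeds with probability at least $\ln N/(8\ell)>\varepsilon$. By averaging, the same holds for some fixed choice of $i^*$ and the homes. This contradicts $(\tau,\varepsilon)$-security. ∎
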